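# Sharp Bounds on the Worst-Case Error of Generalized Maximum Spacing Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ekström showed that generalized maximum spacing (GMSP) estimates are consistent under compactness-type conditions on the model, and that for logarithmic spacings the order $m$ may grow as $o(n/\log n)$. We determine how far these results can be improved. For his class of concave functions $\Psi$, the method based on overlapping $m$-spacings is consistent in every family of densities if and only if $m\to\infty$ and $m/n\to0$. If also $\Psi$ is smooth near 1 with $\Psi''(1)<0$, the worst-case expected Kolmogorov error is then asymptotic to $\{1/(4m)+\kappa m/(2n)\}^{1/2}$, where $\kappa=\Psi'(1)/|\Psi''(1)|$. For the logarithm, the best order thus gives $(2n)^{-1/4}$. For any concave $\Psi$ with this smoothness and curvature, no single order gives a better worst-case rate than $n^{-1/3}$, and no nonrandom weighting of spacings of all orders gives a better rate than $n^{-1/2}\log n$. Both rates are attained with $\Psi(t)=\log t-t+1$. All the lower bounds on the risk hold in one countable family of unimodal densities.

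*Key words and phrases:* Estimation, High order spacings, Consistency, Maximum spacing method, Lower bounds, Unimodal density

*AMS subject classification:* 62G05, 62G20, 62G30

## 1 Introduction

The maximum spacing method of Cheng and Amin (1983) and Ranneby (1984) selects the distribution that makes the transformed sample as evenly spaced as possible. Replacing the logarithm in its criterion by another concave function $\Psi$ gives the generalized maximum spacing (GMSP) methods of Ranneby and Ekström (1997) and Ghosh and Jammalamadaka (2001). Extending work of Shao and Hahn (1999), Ekström (2001) proves their strong consistency under conditions on a compactification of the model, and in all unimodal families. For $\Psi=\log$ he also allows overlapping spacings of order $m=o(n/\log n)$, and remarks that no benefit of a growing order was known in that case.

Further consistency theorems were given by Shao (2001). For non-overlapping spacings of order $m=o(n)$ in parametric families, Ekström, Mirakhmedov and Jammalamadaka (2020) prove consistency under little more than identifiability. Under regularity conditions they also obtain efficient estimators when $m\to\infty$; see Singh and Misra (2021) for several parameters. To our knowledge, the accuracy that a GMSP method can guarantee without conditions on the model has not been determined.

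The natural benchmark is the minimum distance method of Wolfowitz (1957), whose Kolmogorov error is $O_P(n^{-1/2})$ in every family. In section 2 we find the orders for which Ekström's estimator is consistent in every family, and compute its asymptotic maximal risk, including the constant. In section 3 we allow any weighting of any unions of spacings. For functions $\Psi$ that are smooth near 1 with $\Psi''(1)<0$, the results are as follows.

| Criteria allowed | Smallest maximal risk |
|---|---|
| Ekström's overlapping criterion, any order | $\sim(\kappa/2n)^{1/4}$, with $\kappa=\Psi'(1)/\lvert\Psi''(1)\rvert$ |
| Any such $\Psi$, any weights, a single order | of order $n^{-1/3}$ |
| Any such $\Psi$, any weights, all orders | of order $n^{-1/2}\log n$ |

The sufficiency half of Theorem 1 is the easy part, and is close in spirit to the consistency theorem of Ekström et al. (2020). The main contributions are the lower bounds and the matching risk calculations. The idea of defeating an estimator by a countable family that can fit any sample goes back to Bahadur (1958). Other borrowed tools are credited where they are used.

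## 2 Results for GMSP-estimates using spacings of a single order

Let $\mathcal P$ be a family of probability measures on $R$ with Lebesgue densities, and let $\xi_1,\dots,\xi_n$ be i.i.d. from $P_0\in\mathcal P$. Put $N=n+1$, and write $-\infty=\xi_{(0)}<\xi_{(1)}<\dots<\xi_{(N)}=\infty$ for the ordered sample. The distribution function of $P$ is $F_P$, and $\|\cdot\|$ is the supremum norm, for functions and for vectors.

For a nonempty proper subset $A$ of $\{1,\dots,N\}$, define
$$t_A(P)=\frac N{|A|}\sum_{i\in A}\big(F_P(\xi_{(i)})-F_P(\xi_{(i-1)})\big).$$
A *spacing criterion* is a function
$$S(P)=\sum_A w_A\Psi(t_A(P)).\tag{1}$$
Here $\Psi$ is concave on $(0,\infty)$ and is defined at 0 by its limit. The weights $w_A\ge0$ are nonrandom, are not all zero, and may depend on $n$. A GMSP-estimator is a maximizer of $S$ over $\mathcal P$.

For $1\le m\le n$, the sets $\{j+1,\dots,j+m\}$, $0\le j\le N-m$, are called the *windows of order $m$*, and the corresponding $t_A$ are written $t_j$. Up to normalization, Ekström's criterion is
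$$S_n^{(m)}(P)=\frac1N\sum_{j=0}^{N-m}\Psi(t_j(P)).\tag{2}$$
We use two assumptions, of which the first is Ekström's assumption $A_2$.

**Assumption B₁:** $\Psi$ is strictly concave, $\max(0,\Psi(t))/t\to0$ as $t\to\infty$, and $\Psi$ is either the logarithm or bounded from below.

**Assumption B₂:** $\Psi$ is concave, is twice continuously differentiable near 1, and has $\Psi''(1)<0$.

**Theorem 1** *Assume $B_1$, and let $1\le m_n\le n$.*

*(a) If $m_n\to\infty$ and $m_n/n\to0$, then in every family $\mathcal P$, every sequence $\hat P_n$ satisfying*
$$\liminf_{n\to\infty}\big(S_n^{(m_n)}(\hat P_n)-S_n^{(m_n)}(P_0)\big)\ge0\quad a.s.$$
*has $\|F_{\hat P_n}-F_{P_0}\|\to0$ almost surely.*

*(b) If either condition on $m_n$ fails, there is a family in which GMSP-estimators exist and, for some $P_0$, none of them converges weakly to $P_0$ in probability. If $m_n/n\not\to0$, a family with two members suffices.*

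A nondecreasing sequence of integers is either eventually constant or tends to infinity. Hence Theorem 7 of Ekström (2001) remains true with $o(n)$ in place of $o(n/\log n)$, and $o(n)$ cannot be weakened. Moreover, all his conditions on the model can be dropped exactly when the order is unbounded. This is a benefit of a growing order even for $\Psi=\log$.

To measure accuracy we introduce a family which turns out to be least favourable.

**Example:** Let $\mathcal H$ be the countable set of continuous, strictly increasing, piecewise linear distribution functions on $[0,1]$ having finitely many vertices, all with rational coordinates. Enumerate the finite subsets of $\mathcal H$ that contain the identity as $\mathcal G_1,\mathcal G_2,\dots$.

For a given $k$, let $0=x_0<\dots<x_s=1$ include the abscissae of all vertices of members of $\mathcal G_k$, and let all their slopes lie in $[1/C,C]$. Let $H_k$ be the piecewise linear distribution function on $[k,k+1]$ whose slope is proportional to $C^{-2i}$ while its value lies in $(x_{i-1},x_i)$. For each $G\in\mathcal G_k$, the density of $G\circ H_k$ is bounded and nonincreasing on its support $[k,k+1]$. Define
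$$\mathcal P^*=\{G\circ H_k:\ G\in\mathcal G_k,\ k\ge1\}.$$

This is a countable family of unimodal densities. For each sample, any criterion (1) takes only finitely many values on it, so GMSP-estimators exist. Every member is isolated in the vague topology, and the only limit point is the zero measure, near which the densities vanish on any given compact set. It follows that $\mathcal P^*$ satisfies all of Ekström's model assumptions $A_1$ and $A_3$–$A_5$.

For a criterion $S$ we define two maximal risks. The first is
$$\overline\rho_n(S)=\sup E\|F_{\hat P}-F_{P_0}\|,$$
where the supremum is over all families $\mathcal P$, all $P_0\in\mathcal P$, and all estimators with $S(\hat P)\ge S(P_0)$. The second is
$$\underline\rho_n(S)=\inf_{\hat P}\ \sup_{P_0\in\mathcal P^*}E\|F_{\hat P}-F_{P_0}\|,$$
where the infimum is over exact maximizers of $S$ in $\mathcal P^*$. Clearly $\underline\rho_n\le\overline\rho_n$. Upper bounds will be proved for $\overline\rho_n$ and lower bounds for $\underline\rho_n$, so the lower bounds do not depend on inexact maximization or on how ties are broken.

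**Theorem 2** *Assume $B_1$ and $B_2$, and put $\kappa=\Psi'(1)/|\Psi''(1)|$. Let $\rho_n$ stand for either $\underline\rho_n$ or $\overline\rho_n$.*

*(a) If $m_n\to\infty$ and $m_n/n\to0$, then*
$$\rho_n(S_n^{(m_n)})\sim r_n:=\Big(\frac1{4m_n}+\frac{\kappa m_n}{2n}\Big)^{1/2}.$$

*(b) If $m_n$ is bounded, or $m_n/n$ is bounded away from zero, then $\liminf_n\rho_n(S_n^{(m_n)})>0$.*

*(c) $\min_m\rho_n(S_n^{(m)})\sim(\kappa/2n)^{1/4}$, and this is achieved by $m\sim(n/2\kappa)^{1/2}$.*

Under $B_1$ we have $\kappa>0$, and $\kappa=1$ for the logarithm. Part (b) shows that Ekström's consistency theorems for simple spacings cannot be made uniform in $P_0$, even for unimodal densities and in the Kolmogorov distance.

The term $1/(4m)$ comes from overfitting the random fluctuations of the spacings. The term $\kappa m/(2n)$ arises because the spacings near the two ends of the sample belong to fewer than $m$ windows. This second term can be reduced by using
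$$\Psi_0(t)=\log t-t+1,$$
a function that appears, for instance, in Kuljus and Ranneby (2020). It defines the same divergence as the logarithm, and the same estimator when $m=1$. For overlapping spacings it improves the best rate from $n^{-1/4}$ to $n^{-1/3}$.

**Theorem 3** *(a) Assume $B_2$. There are $c>0$ and $n_0$, depending only on $\Psi$, such that for $n\ge n_0$, $1\le m\le n$, and any weights supported on the windows of order $m$,*
$$\underline\rho_n(S)\ge c\,(m^{-1/2}+m/n)\ge c\,n^{-1/3}.$$

*(b) Let $\Psi=\Psi_0$, with equal weights either on all windows of order $m$ or on the non-overlapping windows $j=0,m,2m,\dots$. Then $\overline\rho_n(S)\le C(m^{-1/2}+m/n)$ for an absolute constant $C$.*

## 3 Results for GMSP-estimates using spacings of all orders

Spacings of order $m$ cannot detect a perturbation that repeats itself every $m$ observations, so it is natural to combine several orders. The general criterion (1) covers all such combinations, as well as circular spacings and weights that vary along the sample. Combining orders gives a large gain, but never reaches the rate $n^{-1/2}$.

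**Theorem 4** *(a) Assume $B_2$. There are $c>0$ and $n_0$, depending only on $\Psi$, such that every criterion (1) satisfies*
$$\underline\rho_n(S)\ge c\,\frac{\log n}{\sqrt n},\qquad n\ge n_0.$$

*(b) For the criterion*
$$S(P)=\sum_{0\le i<j\le N}\Psi_0\Big(\frac{N}{j-i}\big(F_P(\xi_{(j)})-F_P(\xi_{(i)})\big)\Big)$$
*we have $\overline\rho_n(S)\le Cn^{-1/2}\log n$ for $n\ge3$, where $C$ is an absolute constant.*

**Remark 1.** The lower bounds do not rely on $P_0$ changing with $n$. For each sequence of criteria covered by Theorem 2(a), 3(a) or 4(a), there is a countable family in which, with $P_0$ fixed, the risk is at least $(1-o(1))r_n$, $cn^{-1/3}$ or $cn^{-1/2}\log n$, respectively, for infinitely many $n$.

**Remark 2.** The condition $\Psi''(1)<0$ cannot be dropped from Theorem 4(a). If $\Psi(t)=-(t-1)^4$ and every window of every order $m$ has weight $m^{3/2}$, then $\overline\rho_n(S)=O(n^{-1/2})$.

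## 4 Proofs

### 4.1 Proofs of results presented in section 2

Let $\Delta=\{y:0=y_0\le y_1\le\dots\le y_N=1\}$. A criterion depends on $P$ only through the vector $y(P)=(F_P(\xi_{(j)}))_j\in\Delta$, and we write $S(y)$ and $t_A(y)$ accordingly. The function $S:\Delta\to[-\infty,\infty)$ is concave and continuous.

Put $U=y(P_0)$, which is uniformly distributed on $\Delta$, and $u=(j/N)_j$. By monotonicity of distribution functions,
$$\|F_P-F_{P_0}\|\le\|y(P)-u\|+\|U-u\|+1/N.\tag{3}$$
By the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), $E\|U-u\|=O(n^{-1/2})$ and $\|U-u\|\to0$ almost surely.

The normalized spacings $N(U_i-U_{i-1})$ have mean 1 and covariance matrix $\frac N{N+1}(I-\frac1N\mathbf 1\mathbf 1^T)$. If $|A|=m$, then $t_A(U)$ is $N/m$ times a $\mathrm{Beta}(m,N-m)$ variable, with mean 1 and variance
$$\sigma_A^2=\frac{N-m}{m(N+1)}.$$
Put $\varphi=-\Psi_0\ge0$. With $\psi$ the digamma function,
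$$E\varphi(t_A(U))=(\log m-\psi(m))-(\log N-\psi(N))\le1/m,\tag{4}$$
and this expectation is asymptotic to $1/(2m)$ when $m\to\infty$ and $m=o(n)$.

We may assume $\Psi(1)=0$. Let $a$ be the right derivative of $\Psi$ at 1, and write
$$\Psi(t)=a(t-1)-\chi(t).$$
Then $\chi$ is convex and nonnegative, and $\chi(1)=0$. Under $B_2$, $\chi(1+x)\sim bx^2/2$ as $x\to0$, where $b=|\Psi''(1)|$.

Under $B_1$, $\Psi$ is strictly increasing, so $a>0$. Also $\chi(t)>0$ for $t\ne1$, and $\chi/\varphi$ is bounded outside any neighbourhood of 1. Hence, for each $\eta>0$,
$$\chi(t)\le\eta+C_\eta\varphi(t),\qquad |t-1|\le\eta+C_\eta\chi(t).\tag{5}$$
If both assumptions hold, then $\chi\le C\varphi$.

All lower bounds on the risk go through the event
$$\Omega_\delta=\{\text{some }y\in\Delta\text{ has }S(y)>S(U)\text{ and }\|y-U\|>\delta\},\qquad0<\delta<1.$$

**Lemma 1** *(a) Every criterion (1) satisfies $\underline\rho_n(S)\ge\delta\Pr(\Omega_\delta)$.*

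*(b) Suppose a criterion is given for each $n$, that $\delta_n\to0$, and that $\liminf_n\Pr(\Omega_{\delta_n})\ge p$. Then there is a countable family, containing the uniform distribution $P_0$ on $[0,1]$, in which GMSP-estimators exist and all satisfy*
$$\limsup_n\Pr(\|F_{\hat P_n}-F_{P_0}\|>\delta_n)\ge p.$$

**Proof.** Almost surely $U$ is strictly increasing. On $\Omega_\delta$, move $y$ along the segment towards $U$. By concavity we obtain a strictly increasing $y$ with $S(y)>S(U)$ and $\delta<\|y-U\|<2\delta$. Interpolate the points $(U_j,y_j)$ linearly, and approximate the result uniformly by members of $\mathcal H$. This shows that, up to a null set,
$$\Omega_\delta=\bigcup_{G\in\mathcal H_\delta}\{S(G(U))>S(U)\},\qquad\mathcal H_\delta=\{G\in\mathcal H:\delta<\|G-\mathrm{id}\|<2\delta\}.$$
For any $\eta>0$, the union over some finite $\mathcal G\subset\mathcal H_\delta$ therefore has probability at least $\Pr(\Omega_\delta)-\eta$.

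(a) Take $k$ with $\mathcal G_k=\mathcal G\cup\{\mathrm{id}\}$, and let $F_{P_0}=H_k$. On the finite union just described, $P_0$ is not a maximizer. Every other member of $\mathcal P^*$ is at distance more than $\delta$ from $P_0$, since members with a different support are at distance 1. Now let $\eta\to0$.

(b) Choose inductively $n_k$, a finite set $\mathcal F_k\subset\mathcal H_{\delta_{n_k}}$, and $\eta_k\in(0,\delta_{n_k})$, with $2\delta_{n_{k+1}}\le\eta_k$ and with the following property. At sample size $n_k$, with probability at least $p-1/k$,
$$\max_{G\in\mathcal F_k}S(G(U))>\sup\{S(y):\|y-U\|\le\eta_k\}.$$
This is possible because $S$ is continuous at $U$. The family $\{\mathrm{id}\}\cup\bigcup_k\mathcal F_k$ is compact in the supremum norm, so maximizers exist. On the displayed event every maximizer lies in $\mathcal F_1\cup\dots\cup\mathcal F_k$, and so has error greater than $\delta_{n_k}$. $\square$

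For the criterion (2), put
$$h=m/N,\qquad D(y)=a(m-1)/N-S_n^{(m)}(y).$$

**Lemma 2** *Let $h\le1/2$ and $y\in\Delta$. For $0\le r<m$, define*
$$J_r=\{0\le j\le N-m:j\equiv r \ (\mathrm{mod}\ m)\},\qquad V_r=h\sum_{j\in J_r}|t_j(y)-1|,\qquad\beta_r=1-h\sum_{j\in J_r}t_j(y)\ge0.$$
*For every $r$,*
$$\|y-u\|\le\min\{V_r,(V_r+\beta_r)/2\}+2h.\tag{6}$$
*For some $r$,*
$$h\sum_{j\in J_r}\chi(t_j(y))+a\beta_r\le D(y).\tag{7}$$

**Proof.** Let $e=y-u$, and consider the grid $r,r+m,\dots,r'$, where $r'=\max J_r+m>N-m$. Since $e_{j+m}-e_j=h(t_j-1)$, the variation of $e$ along the grid is $V_r$. As $e_r\ge-h$ and $e_{r'}\le h$, we have $|e_i|\le V_r+h$ on the grid.

Also $\beta_r=y_r+1-y_{r'}$, so $|e_r|+|e_{r'}|\le\beta_r+2h$. This gives $2|e_i|\le V_r+\beta_r+2h$ on the grid. Passing from the grid to all indices costs at most $h$, because $y$ is monotone and $e_0=e_N=0$. This proves (6).

The left side of (7) equals $-h\sum_{J_r}\Psi(t_j)+a(1-h|J_r|)$. Since $\sum_r|J_r|=N-m+1$, its average over $r$ is $D(y)$. $\square$

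Write $T_j=t_j(U)$ and
$$X=\frac1N\sum_j\chi(T_j),\qquad\Lambda=\frac1N\sum_j(T_j-1),$$
so that $S_n^{(m)}(U)=a\Lambda-X$. Let $c_i$ be the number of windows containing $i$, divided by $m$. Then $0\le c_i\le1$, with $c_i=1$ for $m\le i\le N-m+1$, and
$$\frac1N\sum_jt_j(y)=\sum_ic_i(y_i-y_{i-1}).\tag{8}$$
Hence $N\Lambda=\sum_i(c_i-1)\big(N(U_i-U_{i-1})-1\big)$, and
$$E\Lambda=0,\qquad E\Lambda^2\le2m/N^2.\tag{9}$$

We also use the representation (Pyke (1965))
$$(T_j)_j\stackrel D=(Y_j/\bar Z)_j,\qquad Y_j=(Z_{j+1}+\dots+Z_{j+m})/m,$$
where $Z_1,\dots,Z_N$ are independent standard exponential variables with average $\bar Z$.

**Lemma 3** *Assume $B_1$, $m\to\infty$ and $m/n\to0$.*

*(a) $X\to0$ and $\Lambda\to0$ almost surely.*

*(b) If $B_2$ also holds, then $EX\sim b/(2m)$ and $X\ge(1-o_P(1))\,b/(2m)$.*

**Proof.** (a) By (5) it suffices to show that $\Phi=N^{-1}\sum_j\varphi(T_j)\to0$ almost surely. We have $\varphi(Y/z)=\varphi(Y)+Y(1/z-1)+\log z$ and $N^{-1}\sum_jY_j\le\bar Z$. So, in the exponential representation,
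$$\Phi\le\frac1N\sum_j\varphi(Y_j)+|1-\bar Z|+|\log\bar Z|.$$
Since $\varphi(t)\le(t-1)^2/t$, for $m\ge9$ the $L^4$ norm of $\varphi(Y_j)$ is at most
$$(E(Y_j-1)^{16})^{1/8}(EY_j^{-8})^{1/8}\le C/m.$$
The $Y_j$ with $j$ in one class $J_r$ are independent. Summing over the $m$ classes by Minkowski's inequality shows that $N^{-1}\sum_j(\varphi(Y_j)-E\varphi(Y_j))$ has $L^4$ norm at most $C(mN)^{-1/2}$. Thus $\Pr(\Phi>\eta)=O(n^{-2})$ for each $\eta>0$, and the Borel–Cantelli lemma applies.

(b) The variable $\sqrt m(T_0-1)$ converges in law to a standard normal variable $\zeta$. Hence $m\varphi(T_0)$ converges in law to $\zeta^2/2$. By (4) the means converge too, so $m\varphi(T_0)$ is uniformly integrable. The same is then true of $m\chi(T_0)\le Cm\varphi(T_0)$, which converges in law to $b\zeta^2/2$. This proves the first claim.

For the second, fix $K$ and let $g(x)=\min(x^2,K^2)$. As $\chi$ is monotone on each side of 1,
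$$m\chi(T_j)\ge(b/2-o(1))\,g(\sqrt m(T_j-1)),$$
with a nonrandom $o(1)$. Now $\sqrt m(\bar Z-1)\to0$ in probability, and $g((x-v)/z)\to g(x)$ uniformly in $x$ as $(v,z)\to(0,1)$. So $T_j$ may be replaced by $Y_j$ inside $g$, with an error $o_P(1)$ uniformly in $j$. The average of $g(\sqrt m(Y_j-1))$ has variance $O(m/N)$, and its mean tends to $Eg(\zeta)$. Let $K\to\infty$. $\square$

**Proof of Theorem 1.** (a) Let $y=y(\hat P_n)$. By Lemma 3(a), $D(y)\le D(U)+o(1)\to0$ almost surely. For the class $r$ in (7), inequality (5) gives $V_r\le\eta+C_\eta D(y)$. The result follows from (6) and (3).

(b) Let $P_0$ be uniform on $[0,1]$. Suppose first that $m_n$ equals a constant $m$ along a subsequence. The proportion of $j$ with $T_j\le1/2$ converges in probability to $\Pr(Y_0\le1/2)>0$. By (9), there is then a $c>0$ such that $S_n^{(m)}(U)\le-c$ with probability tending to 1.

Choose $\delta\in(0,1/3)$ with $\Psi(1-3\delta)>-c$. Let $\mathcal P$ consist of $P_0$ and all absolutely continuous $Q$ on $[0,1]$ with $F_Q(1/2)=1/2+\delta$. Let $\nu$ be the number of observations below $1/2$. The vectors $y(Q)$ form the compact set $\{y\in\Delta:y_\nu\le1/2+\delta\le y_{\nu+1}\}$, so a maximizer exists.

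Take $y_\nu=1/2+\delta$, with $y$ linear on either side of $\nu$. Since $\nu/N\to1/2$, eventually all $t_j(y)\ge1-3\delta$, and then $S_n^{(m)}(y)>-c$. Thus $F_{\hat P_n}(1/2)=1/2+\delta$ with probability tending to 1 along the subsequence.

Suppose next that $m_n/N\to\theta\in(0,1]$ along a subsequence. If $\theta<1$, put
$$s(x)=\sin^2(\pi x/\theta)\,\sin^2(\pi(1-x)/\theta),\qquad F_Q(x)=x+\varepsilon(x-\tfrac12)s(x),\qquad0\le x\le1.$$
For small $\varepsilon>0$ this is a distribution function with a smooth positive density, and
$$F_Q(x+\theta)-F_Q(x)=\theta(1+\varepsilon s(x)).$$
Since $\|U-u\|\to0$, almost surely along the subsequence,
$$S_n^{(m_n)}(P_0)\to0,\qquad S_n^{(m_n)}(Q)\to\int_0^{1-\theta}\Psi(1+\varepsilon s(x))\,dx>0.$$
If $\theta=1$, let $Q$ be uniform on $[1/4,3/4]$. Eventually every window has $Q$-probability 1 and $P_0$-probability less than 1. In both cases, in the family $\{P_0,Q\}$, the estimator eventually equals $Q$ along the subsequence. $\square$

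**Proof of Theorem 2.** (a) Note that $2br_n^2=b/(2m)+am/n$, and that $h$ and $n^{-1/2}$ are both $o(r_n)$.

*Upper bound.* Fix $b'\in(0,b)$. There are $x_0,c>0$ such that $\chi(1+x)\ge b'x^2/2$ for $|x|\le x_0$, and, by convexity, $\chi(1+x)\ge c|x|$ for $|x|>x_0$.

Let $S_n^{(m)}(y)\ge S_n^{(m)}(U)$, so that $D(y)\le D:=D(U)$. For the class $r$ in (7), the Cauchy–Schwarz inequality and $h|J_r|\le1$ give
$$V_r\le(2D/b')^{1/2}+D/c,\qquad\beta_r\le D/a.$$
By (6),
$$\|y-u\|\le(D/2b')^{1/2}+CD+2h.$$
By (9) and Lemma 3(b), $ED\sim2br_n^2$. Jensen's inequality and (3) give $\overline\rho_n\le((b/b')^{1/2}+o(1))\,r_n$. Let $b'\uparrow b$.

*Lower bound.* Fix $\eta\in(0,1/2)$ and put $\delta=(1-\eta)r_n$. Let $g(x)=1+2\delta$ for $x\le1/2$, and $g(x)=1-2\delta$ for $x>1/2$. We place mass on two arithmetic progressions of step $m$, one fading out towards each end of the sample. With $x_i=i/N$ and congruences taken modulo $m$, define
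$$p_i=h\,g(x_i)\big[(1-x_i)\,1\{i\equiv0\}+x_i\,1\{i\equiv N+1\}\big],\qquad y_j=\sum_{i=1}^jp_i\Big/\sum_{i=1}^Np_i.$$
This vector has three properties.

(i) The sums of the $p_i$ are Riemann sums, with mesh $h$, of functions of uniformly bounded variation. Hence $\sum_ip_i=1+O(h)$ and $y_{\lfloor N/2\rfloor}=1/2+\delta+O(h)$.

(ii) Each window contains exactly one index from each progression, and the corresponding $x_i$ differ by less than $h$. Hence $|t_j(y)-1|\le2\delta+O(h)$, uniformly in $j$.

(iii) Among the indices $1\le i<m$ only the second progression can occur, at most once, and there $x_i<h$. Among the indices $i>N-m+1$ only the first can occur, at most once, and there $1-x_i<h$. These indices therefore carry total mass $O(h^2)$, and (8) gives
$$\frac1N\sum_j(t_j(y)-1)\ge\frac{m-1}N-O(h^2).$$

By (ii) and (iii),
$$S_n^{(m)}(y)\ge am/n-2b\delta^2-o(r_n^2).$$
By (9), $\Lambda=o_P(m/n)$, so Lemma 3(b) gives
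$$S_n^{(m)}(U)\le-b/(2m)+o_P(r_n^2).$$
Consequently
$$S_n^{(m)}(y)-S_n^{(m)}(U)\ge2b(r_n^2-\delta^2)-o_P(r_n^2),$$
which is positive with probability tending to 1. By (i), $\|y-U\|\ge\delta-o_P(r_n)$. Thus $\Pr(\Omega_{(1-2\eta)r_n})\to1$. Apply Lemma 1(a) and let $\eta\to0$.

(b) Every subsequence has a further subsequence of one of the kinds treated in the proof of Theorem 1(b). That proof shows that $\Pr(\Omega_\delta)\to1$ along it, for some fixed $\delta>0$. Apply Lemma 1(a).

(c) Every subsequence of orders has a further subsequence covered by (a) or (b). Moreover $r_n^2\ge(\kappa/2n)^{1/2}$, with asymptotic equality when $m\sim(n/2\kappa)^{1/2}$. $\square$

The next lemma reduces the remaining lower bounds to finding one deterministic vector. For $d\in R^N$, let $\bar d_A$ be the average of $d$ over $A$, and put
$$M(d)=\max_j|d_1+\dots+d_j|/N.$$

**Lemma 4** *Assume $B_2$. There are $c,C>0$, depending only on $\Psi$, with the following property for every criterion (1). Suppose that*
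$$\sum_id_i=0,\qquad\|d\|\le1,\qquad\sum_Aw_A\bar d_A^{\,2}\le W:=\sum_Aw_A\sigma_A^2.\tag{10}$$
*If $\delta=cM(d)-Cn^{-1/2}$ is positive, then $\Pr(\Omega_\delta)\ge1/4$.*

**Proof.** A nonconstant affine function of $U$ has a log-concave density. Such a density is bounded by the reciprocal of its standard deviation, and gives probability at least $\exp(-1)$ to each side of its mean (Grünbaum (1960); Lovász and Vempala (2007), section 5).

Call $A$ bad if $|t_A(U)-1|<\sigma_A/100$. Each $A$ is bad with probability at most $1/50$. By Markov's inequality, with probability at least $0.96$ the bad sets contribute at most $W/2$ to the sum defining $W$. Since $\sigma_A\le1$, every other set has $\chi(t_A(U))\ge c_1\sigma_A^2$, where $c_1>0$ depends only on $\Psi$.

The affine function $a\sum_Aw_A(t_A(U)-1)$ has mean zero, so it is nonpositive with probability at least $\exp(-1)$. Choose $C$ so that $\Pr(\|U-u\|\ge Cn^{-1/2})\le0.07$. Then, with probability at least $\exp(-1)-0.04-0.07>1/4$,
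$$S(U)\le-c_1W/2\qquad\text{and}\qquad\|U-u\|<Cn^{-1/2}.\tag{11}$$

Take $c\in(0,1)$ so small that $bc^2<c_1/2$ and $\chi(1+x)\le bx^2$ for $|x|\le c$. Put
$$y_j=u_j\pm c(d_1+\dots+d_j)/N.$$
Then $y\in\Delta$ and $t_A(y)=1\pm c\,\bar d_A$. Choose the sign so that $a\sum_Aw_A(t_A(y)-1)\ge0$. By (10), and since $W>0$,
$$S(y)\ge-bc^2W>-c_1W/2.$$
On the event (11) we thus have $S(y)>S(U)$ and $\|y-U\|>\delta$. $\square$

**Proof of Theorem 3.** (a) We exhibit two vectors satisfying (10).

If $m\le N/2$, every window has $\sigma_A^2\ge1/(3m)$. Let $d_i=(3m)^{-1/2}$ on the first $\lfloor N/2\rfloor$ indices, $d_i=-(3m)^{-1/2}$ on the last $\lfloor N/2\rfloor$ indices, and $d_i=0$ otherwise. Then (10) holds, and $M(d)\ge(27m)^{-1/2}$.

If $m\ge4$, write $N=km+r$ with $0\le r<m$. One of the blocks $\{1,\dots,r\}$ and $\{r+1,\dots,m\}$ has length $\ell\ge m/2$. Let $d$ equal $1$ on the first $\lfloor\ell/2\rfloor$ indices of that block, $-1$ on the next $\lfloor\ell/2\rfloor$ indices, and 0 elsewhere in $\{1,\dots,m\}$. Extend $d$ with period $m$. Then $\sum_id_i=0$, and $\bar d_A=0$ for every window. So (10) holds, and $M(d)\ge\lfloor m/4\rfloor/N$.

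For every $m$, one of these vectors has $M(d)\ge c_2(m^{-1/2}+m/n)\ge c_2n^{-1/3}$, with $c_2>0$ absolute. Lemmas 4 and 1(a) complete the proof.

(b) We may assume $h\le1/2$. Here $a=0$ and $\chi=\varphi$. Since $\varphi(t)\ge(\sqrt t-1)^2$ and $t-1=2(\sqrt t-1)+(\sqrt t-1)^2$,
$$|t-1|\le2\sqrt{\varphi(t)}+\varphi(t).\tag{12}$$
Let $S(y)\ge S(U)$. For overlapping windows, take $r$ from (7) and $D=D(U)$. For non-overlapping windows, take $r=0$ and $D=h\sum_{J_0}\varphi(T_j)$. In both cases $h\sum_{J_r}\varphi(t_j(y))\le D$, and $ED\le1/m$ by (4).

By (12) and (6), $\|y-u\|\le2\sqrt D+D+2h$. Take expectations and use (3). $\square$

### 4.2 Proofs of results presented in section 3

**Proof of Theorem 4(a).** We use shifts of a truncated Hilbert kernel. This kernel is bounded as a convolution operator but has logarithmically large partial sums, a contrast also exploited by Kwapień and Pełczyński (1970).

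Let $K=\lceil\sqrt N\rceil$ and $L=\lfloor(N-1)/2\rfloor$, with $N$ so large that $K<L$. On the integers modulo $N$, define $v(\pm i)=\pm1/i$ for $K\le i\le L$, and $v=0$ elsewhere. Then $\sum_iv(i)=0$. The classical bound
$$\Big|\sum_{i=1}^k\frac{\sin(i\theta)}i\Big|\le2,\qquad k\ge1,\ \theta\in R,$$
shows that the discrete Fourier transform of $v$ is bounded by 8 in modulus.

For $s=1,\dots,N$, put
$$d^{(s)}_i=\frac{\sqrt N}{12}\,v(i-s).$$
These vectors have sum zero and $\|d^{(s)}\|\le1$. For a set $A$, let $f_A=1_A/|A|-1/N$. Then $\bar d^{(s)}_A=\sum_if_A(i)\,d^{(s)}_i$, and
$$\sum_if_A(i)^2=\frac1{|A|}-\frac1N\le2\sigma_A^2.$$
By Parseval's identity,
$$\frac1N\sum_{s=1}^N\big(\bar d_A^{(s)}\big)^2=\frac1{144}\sum_s\Big(\sum_if_A(i)v(i-s)\Big)^2\le\frac{64}{144}\sum_if_A(i)^2\le\sigma_A^2.$$
Multiplying by $w_A$ and summing over $A$ shows that, whatever the weights, some $d^{(s)}$ satisfies (10).

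The sum of this vector over the cyclic arc $s+1,\dots,s+L$ is at least $(\sqrt N/12)\log(L/K)$. As the total sum is zero, the sum over a cyclic arc is a difference of two partial sums. Hence
$$M(d^{(s)})\ge\frac{\log(L/K)}{24\sqrt N}\sim\frac{\log n}{48\sqrt n}.$$
Apply Lemmas 4 and 1(a). $\square$

**Proof of Theorem 4(b).** We compare averages over nested intervals, in the manner of Garsia, Rodemich and Rumsey (1970). Put
$$t_{ij}(y)=\frac{N(y_j-y_i)}{j-i},\qquad B=\sum_{i<j}\varphi(t_{ij}(U)).$$
By (4), $EB\le N(1+\log N)$. Let $S(y)\ge S(U)$, so that $\sum_{i<j}\varphi(t_{ij}(y))\le B$. Write $e=y-u$, and let $\bar e(I)$ be its average over $I$.

Starting from $\{0,\dots,N\}$, split each interval $I$ with $|I|>\sqrt N$ into a left part $I'$ and a right part $I''$ whose sizes differ by at most one. Then $|I'||I''|\ge2|I|^2/9$. Let $B_I$ be the sum of $\varphi(t_{ij}(y))$ over $I'\times I''$. These sets of pairs are disjoint, so $\sum_IB_I\le B$.

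Since $e_j-e_i=(j-i)(t_{ij}(y)-1)/N$, inequality (12) and the Cauchy–Schwarz inequality give
$$|\bar e(I')-\bar e(I'')|\le\frac{|I|}N\Big(2\sqrt{\frac{B_I}{|I'||I''|}}+\frac{B_I}{|I'||I''|}\Big)\le\frac{5\sqrt{B_I}}N+\frac{5B_I}{N^{3/2}}.\tag{13}$$
The same bound holds for the distance from either of these averages to $\bar e(I)$.

Each terminal interval is reached after at most $q=O(\log N)$ splits. Its average is therefore within
$$\omega=\frac{5\sqrt{qB}}N+\frac{5B}{N^{3/2}}$$
of the overall average. On the first terminal interval $e\ge-N^{-1/2}$, and on the last $e\le N^{-1/2}$. It follows that every terminal average is at most $2\omega+N^{-1/2}$ in absolute value.

If $j$ is not in the last terminal interval, monotonicity of $y$ shows that $e_j$ exceeds the average over the next terminal interval by at most $2N^{-1/2}$. The corresponding lower bound holds with the previous interval, unless $j$ is in the first. Hence
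$$\|y-u\|\le2\omega+3N^{-1/2}.\tag{14}$$
By Jensen's inequality $E\omega=O(N^{-1/2}\log N)$, and (3) completes the proof. $\square$

**Proof of Remark 1.** The proof of Theorem 2(a) gives $\Pr(\Omega_{(1-\eta_n)r_n})\to1$ if $\eta_n\to0$ slowly enough. The proofs of Theorems 3(a) and 4(a) give $\Pr(\Omega_{\delta_n})\ge1/4$ for large $n$, with $\delta_n=cn^{-1/3}$ and $\delta_n=cn^{-1/2}\log n$ respectively. Apply Lemma 1(b). $\square$

**Proof of Remark 2.** Follow the proof of Theorem 4(b), now with
$$B=\sum_{i<j}(j-i)^{3/2}(t_{ij}(U)-1)^4.$$
The fourth central moment of a log-concave variable is at most an absolute constant times its squared variance. So $E(t_{ij}(U)-1)^4\le C(j-i)^{-2}$, and $EB=O(N^{3/2})$.

If $S(y)\ge S(U)$, Hölder's inequality replaces (13) by
$$|\bar e(I')-\bar e(I'')|\le\Big(\frac{|I|^{5/2}B}{N^4|I'||I''|}\Big)^{1/4}\le\frac{C|I|^{1/8}B^{1/4}}N.$$
These bounds decrease geometrically along each chain of splits. Thus (14) holds with $\omega=CN^{-7/8}B^{1/4}$, and $E\omega=O(N^{-1/2})$. $\square$
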